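\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hW}{\widehat{W}}
\newcommand{\Ibec}[1]{I_{\mathrm{BEC}}^{(#1)}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Classical Lower Bounds on Holevo Information for Codes Transmitted over Binary-Input Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two finite-dimensional quantum states $\rho_0,\rho_1$ define a binary-input classical-quantum channel. Their Nussbaum--Szko{\l}a distributions, a standard tool for proving converses, define a classical channel. We show that this classical channel gives an achievability bound for every code: at every block length and for every input distribution, the Holevo information is at least the classical mutual information, and the optimal error probability is at most twice the classical one. For symmetric channels, we combine this with a recent theorem of Hassani, Kudekar, Mondelli and Urbanke, and find that every linear code conveys at least as much information as it does over the erasure channel with erasure probability $\Tr\sqrt{\rho_0}\sqrt{\rho_1}$. No smaller erasure probability has this property. We also show that when a single bit is sent repeatedly, the classical channel determines its conditional entropy up to the optimal factor $\log_2(e)/2$.
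\end{abstract}

\section{Introduction}

Let $W$ be a binary-input classical-quantum (cq) channel, which maps $x\in\{0,1\}$ to a density matrix $\rho_x$ on $\mathbb{C}^d$. Throughout, $d$ is finite and $\log$ is to base $2$. A word $x^n$ is mapped to $\rho_{x^n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$, and $I_W(X^n;B^n)$ denotes the Holevo information between a random word and the output system. There are two natural senses in which $W$ can dominate a binary-input classical channel $V$:
\begin{itemize}
\item $V$ is \emph{degraded} with respect to $W$ if some measurement turns $\rho_x$ into $V(\cdot|x)$ for both values of $x$.
\item $W$ is \emph{more capable than $V$ at every block length} if $I_W(X^n;B^n)\geq I_V(X^n;Y^n)$ for all $n$ and all distributions of $X^n$.
\end{itemize}
The first property implies the second. When $W$ is classical, it suffices to check the second at $n=1$~\cite[Problem 6.18]{CK}. The proof of that fact conditions on the other channel outputs, which is not possible when they are quantum; see~\cite{HRS} for such orders on quantum channels.

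For linear codes the most useful choice of $V$ is the binary erasure channel (BEC). We write $\Ibec{t}(X^n;Y^n)$ for the mutual information over the BEC of capacity $t$. For $X^n$ uniform on a linear code this is an expected rank, and two sharp comparisons with it are known.

The first is due to Erez, Ordentlich and Shamai~\cite{EOS}, who strengthened an inequality of Samorodnitsky~\cite{Sam}. For the binary symmetric channel (BSC) with crossover probability $p$ and capacity $t$, they proved
\begin{align}
I_{\mathrm{BSC}}(X^n;Y^n)\geq \frac{t}{\eta}\,\Ibec{\eta}(X^n;Y^n),\quad \eta=(1-2p)^2.
\label{eq:EOS}
\end{align}
The second is due to Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU}, who improved on~\cite{HSS}. For a binary-input memoryless symmetric (BMS) channel $V$ with Bhattacharyya parameter $Z=\sum_y\sqrt{V(y|0)V(y|1)}$, they proved
\begin{align}
I_V(X^n;Y^n)\geq \Ibec{1-Z}(X^n;Y^n).
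\label{eq:HKMU}
\end{align}

The two proofs are quite different, but the statements meet once quantum outputs are allowed. The dual of a BSC is a channel with two pure output states~\cite{Renes}. Through this duality,~\eqref{eq:EOS} implies that linear codes on a pure-state channel satisfy
\begin{align}
I_W(X^n;B^n)\geq \Ibec{1-Q}(X^n;Y^n),\quad Q=\Tr\sqrt{\rho_0}\sqrt{\rho_1}.
\label{eq:goal}
\end{align}
Inequality~\eqref{eq:HKMU} is the same statement for commuting states.

For states that are neither pure nor commuting, the direct ways of using these results give less. Measuring each output and then applying~\eqref{eq:HKMU} replaces $Q$ by at least the fidelity $F=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$~\cite{FC}, and $F>Q$ unless the states commute. The weight distribution bound of~\cite{HSS}, combined with a pairwise union bound as in~\cite{Holevo}, replaces $Q$ by $\log(1+Q)$.

We prove~\eqref{eq:goal} for every symmetric cq channel, and show that $Q$ is optimal. We obtain it from our main result, which needs neither linearity nor symmetry. Take spectral decompositions in orthonormal bases,
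\begin{align}
\rho_0=\sum_{i=1}^d r_i\proj{a_i},\qquad \rho_1=\sum_{j=1}^d s_j\proj{b_j},
\label{eq:spec}
\end{align}
and let $c_{ij}=|\langle a_i|b_j\rangle|^2$. The matrix $(c_{ij})$ is doubly stochastic, so
\begin{align}
\hW(i,j|0)=c_{ij}r_i,\qquad \hW(i,j|1)=c_{ij}s_j
\label{eq:NS}
\end{align}
defines a classical channel. We show that \emph{$W$ is more capable than $\hW$ at every block length}, and that the optimal error probability of any code on $W$ is at most twice its value on $\hW$.

Nussbaum and Szko{\l}a~\cite{NS} introduced the distributions~\eqref{eq:NS} to prove the converse part of the quantum Chernoff bound, whose direct part is due to Audenaert et al.~\cite{Aud}. They also underlie the sphere-packing converse for cq channels~\cite{Dalai}. On the achievability side, Li~\cite{Li} used them pair by pair to discriminate a fixed number of states. Our comparison treats the whole code at once, and loses no factor that depends on its size, its length or $d$.

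Finally, we consider information combining, where one bit $X$ is sent $n$ times. Here the comparison can be reversed up to a constant. For every binary-input cq channel and every distribution of $X$, we show that
\begin{align*}
\frac{\log e}{2}\,H(X|Y^n)\leq H(X|B^n)\leq H(X|Y^n),
\end{align*}
where $Y^n$ is the output of $\hW$. It follows that no strictly more capable classical channel can replace $\hW$ in the main result.

\section{Main Result}

Let $X^n\sim P$ on $\{0,1\}^n$, and put $T_{x^n}=P(x^n)\rho_{x^n}$ and $\phi(t)=t\log t$. Then $I_W(X^n;B^n)=H(X^n)-H(X^n|B^n)$, where
\begin{align}
H(X^n|B^n)=\Tr\phi\Big(\sum_{x^n}T_{x^n}\Big)-\sum_{x^n}\Tr\phi(T_{x^n}).
\label{eq:H}
\end{align}
The right-hand side is homogeneous of degree one in the family $(T_{x^n})$. For $\alpha\neq1$, the conditional R\'enyi entropy of Petz type~\cite{TBH} is
\begin{align}
H_\alpha(X^n|B^n)=\frac{\alpha}{1-\alpha}\log\Tr\Big(\sum_{x^n}T_{x^n}^\alpha\Big)^{1/\alpha},
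\label{eq:Ha}
\end{align}
and we set $H_1=H$. Let $P_e(W)$ be the least probability of error in guessing $X^n$ from $B^n$, over all joint measurements. For a classical channel these quantities are Shannon's conditional entropy, Arimoto's conditional entropy and the MAP block error probability. Negative powers of matrices are taken on their supports.

\begin{theorem}
\label{thm:main}
Let $W$ be a finite-dimensional binary-input cq channel, and let $X^n$ have any distribution on $\{0,1\}^n$. Let $B^n$ and $Y^n$ be the outputs of $W$ and of $\hW$. Then for all $\frac12\leq\alpha<\infty$,
\begin{align}
H_\alpha(X^n|B^n)\leq H_\alpha(X^n|Y^n).
\label{eq:main}
\end{align}
In particular, $I_W(X^n;B^n)\geq I_{\hW}(X^n;Y^n)$. Moreover,
\begin{align}
1-P_e(W)\geq\big(1-P_e(\hW)\big)^2,
\label{eq:mainPe}
\end{align}
and hence $P_e(W)\leq 2P_e(\hW)$.
\end{theorem}

\begin{remark}
\label{rem:qubit}
Suppose $\rho_0,\rho_1$ are qubit states with eigenvalues $(1-p,p)$, and their leading eigenvectors have squared overlap $c$. Then $\hW$ erases with probability $c$, and otherwise acts as a BSC with crossover probability $p$. For pure states $\hW$ is a BEC, so in that case~\eqref{eq:goal} holds for nonlinear codes too.
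\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is not an instance of data processing. The Bhattacharyya parameter of $\hW$ is
\begin{align}
\sum_{i,j}c_{ij}\sqrt{r_is_j}=Q,
\label{eq:ZQ}
\end{align}
whereas every measurement yields a parameter of at least $F$. So if the states do not commute, $\hW$ is not degraded with respect to $W$.
\end{remark}

\begin{definition}[Symmetric cq channels]
The channel $W$ is \emph{symmetric} if $\rho_1=J\rho_0J$ for some Hermitian unitary $J$. For such a channel let $\chi$ be the Holevo information of one fair bit, which is the capacity. With $\bar\rho=(\rho_0+\rho_1)/2$ and $\Delta=(\rho_0-\rho_1)/2$, let
\begin{align*}
\eta=\Tr\big[\bar\rho^{-1/2}\Delta\,\bar\rho^{-1/2}\Delta\big].
\end{align*}
\end{definition}
For the BSC this gives $\eta=(1-2p)^2$, as in~\eqref{eq:EOS}.

\begin{theorem}
\label{thm:linear}
Let $W$ be a finite-dimensional symmetric cq channel, and let $X^n$ be uniform on a linear code $C\subset\{0,1\}^n$. Then
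\begin{align}
I_W(X^n;B^n)&\geq \Ibec{1-Q}(X^n;Y^n),\label{eq:lina}\\
n\chi-I_W(X^n;B^n)&\leq n\eta-\Ibec{\eta}(X^n;Y^n).\label{eq:linb}
\end{align}
Also, $P_e(W)$ is at most twice the block error probability of $C$ on the BEC of capacity $1-Q$.

For each such $W$, inequality~\eqref{eq:lina} fails for some linear code if $Q$ is replaced by a smaller nonnegative number. The same is true of~\eqref{eq:linb} and $\eta$.
\end{theorem}

\begin{remark}
For the BSC,~\eqref{eq:EOS} says that the right-hand side of~\eqref{eq:linb} may be multiplied by $\chi/\eta$. This factor cannot be kept for quantum outputs. Take pure states with inner product $1-2p$, and let $h$ be the binary entropy. Then $\chi=h(p)$ and $\eta=2\sqrt{p(1-p)}$, so $\chi/\eta\to0$ as $p\to0$. For $C=\{00,11\}$ the right-hand side of~\eqref{eq:linb} is $\eta^2$. The left-hand side is $2h(p)-h(2p(1-p))$. This is the entropy of a fair bit given two BSC observations, which is at least the probability $\eta^2/2$ that the two disagree.
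\end{remark}

Both theorems rest on the following trace inequality.

\begin{lemma}
\label{lem:trace}
Let $f$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $f'$ operator monotone there. Let $A_0,A_1$ be positive semidefinite matrices of equal size. Let $\rho_0,\rho_1$ be positive semidefinite, of any trace, with decompositions~\eqref{eq:spec}. Then
\begin{align}
\Tr f(A_0\otimes\rho_0+A_1\otimes\rho_1)\leq\sum_{i,j}c_{ij}\Tr f(r_iA_0+s_jA_1).
\label{eq:trace}
\end{align}
\end{lemma}

When $A_0,A_1$ are scalars,~\eqref{eq:trace} can be obtained by integrating the Golden--Thompson inequality~\cite{Bhatia}. The matrix coefficients are what make it tensorize. In the proof we build up $\rho_0$ one spectral layer at a time. Operator monotonicity is also the tool in~\cite{Aud}, and layer-cake formulas of another kind are used for cq coding in~\cite{CL}.

\begin{proof}
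We may replace $f$ by $f(\cdot+\delta)$ and let $\delta\downarrow0$ at the end. So assume that $f'$ is continuous and operator monotone on an open interval containing $[0,\infty)$. For $u\geq0$ let
\begin{align*}
\rho(u)=\sum_i\min(r_i,u)\proj{a_i},\quad \Pi(u)=\sum_{i:\,r_i>u}\proj{a_i},
\end{align*}
and define
\begin{align*}
L(u)&=\Tr f\big(A_0\otimes\rho(u)+A_1\otimes\rho_1\big),\\
R(u)&=\sum_{i,j}c_{ij}\Tr f\big(\min(r_i,u)A_0+s_jA_1\big).
\end{align*}
Since $\sum_ic_{ij}=1$, we have $L(0)=\sum_j\Tr f(s_jA_1)=R(0)$. For $u\geq\max_ir_i$, the values $L(u)$ and $R(u)$ are the two sides of~\eqref{eq:trace}. Both functions are continuous and piecewise continuously differentiable. It therefore suffices to show that $L'(u)\leq R'(u)$ for $u>0$ outside $\{r_1,\ldots,r_d\}$.

For such $u$ we have $\rho'(u)=\Pi(u)$. Since $A_0\succeq0$ and $\rho(u)\preceq uI$, we have $A_0\otimes\rho(u)\preceq uA_0\otimes I$. Using the operator monotonicity of $f'$ and $A_0\otimes\Pi(u)\succeq0$, we get
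\begin{align*}
L'(u)&=\Tr\big[(A_0\otimes\Pi(u))\,f'\big(A_0\otimes\rho(u)+A_1\otimes\rho_1\big)\big]\\
&\leq\Tr\big[(A_0\otimes\Pi(u))\,f'\big(uA_0\otimes I+A_1\otimes\rho_1\big)\big].
\end{align*}
The last argument of $f'$ equals $\sum_j(uA_0+s_jA_1)\otimes\proj{b_j}$, which is block diagonal. Hence
\begin{align*}
L'(u)&\leq\sum_j\langle b_j|\Pi(u)|b_j\rangle\Tr\big[A_0f'(uA_0+s_jA_1)\big]\\
&=\sum_{i:\,r_i>u}\sum_jc_{ij}\Tr\big[A_0f'(uA_0+s_jA_1)\big]=R'(u),
\end{align*}
as required.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y=(i,j)$ write $c(y)=c_{ij}$, $\lambda_0(y)=r_i$ and $\lambda_1(y)=s_j$. For words, let $c(y^n)=\prod_kc(y_k)$ and $\lambda_{x^n}(y^n)=\prod_k\lambda_{x_k}(y_k)$. The joint law of $(X^n,Y^n)$ is then
\begin{align*}
P(x^n,y^n)=c(y^n)P(x^n)\lambda_{x^n}(y^n).
\end{align*}

We claim that for $f,\rho_0,\rho_1$ as in Lemma~\ref{lem:trace} and all weights $w(x^n)\geq0$,
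\begin{align}
&\Tr f\Big(\sum_{x^n}w(x^n)\rho_{x^n}\Big)\nonumber\\
&\qquad\leq\sum_{y^n}c(y^n)f\Big(\sum_{x^n}w(x^n)\lambda_{x^n}(y^n)\Big).
\label{eq:tensor}
\end{align}
For $n=0$ the two sides are equal. For $n\geq1$, put $A_b=\sum_{x^{n-1}}w(x^{n-1},b)\rho_{x^{n-1}}$. The matrix on the left is $A_0\otimes\rho_0+A_1\otimes\rho_1$, so Lemma~\ref{lem:trace} bounds the left-hand side by
\begin{align*}
\sum_{y_n}c(y_n)\Tr f\Big(\sum_{x^{n-1}}w_{y_n}(x^{n-1})\rho_{x^{n-1}}\Big),
\end{align*}
where $w_{y_n}(x^{n-1})=\sum_bw(x^{n-1},b)\lambda_b(y_n)\geq0$. Applying the claim for $n-1$ to each term proves~\eqref{eq:tensor}.

\emph{Order $\alpha=1$.} The logarithm is operator monotone, so~\eqref{eq:tensor} applies with $f=\phi$ and $w=P$. It bounds the first term of~\eqref{eq:H}. For the other terms, double stochasticity gives the equality
\begin{align*}
\Tr\phi(T_{x^n})=\sum_{y^n}c(y^n)\phi\big(P(x^n)\lambda_{x^n}(y^n)\big).
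\end{align*}
Subtracting, and using homogeneity to absorb the factors $c(y^n)$, we obtain
\begin{align*}
H(X^n|B^n)&\leq\sum_{y^n}\phi\Big(\sum_{x^n}P(x^n,y^n)\Big)\\
&\quad-\sum_{x^n,y^n}\phi\big(P(x^n,y^n)\big)=H(X^n|Y^n).
\end{align*}

\emph{Other orders.} Apply~\eqref{eq:tensor} with $w=P^\alpha$ to the pair $(\rho_0^\alpha,\rho_1^\alpha)$, which has the same eigenvectors as $(\rho_0,\rho_1)$. The functions $t^\beta$ and $-t^{-\beta}$ are operator monotone for $0<\beta\leq1$~\cite[Ch.~V]{Bhatia}. For $\frac12\leq\alpha<1$ we may thus take $f(t)=t^{1/\alpha}$, which gives
\begin{align}
\Tr\Big(\sum_{x^n}T_{x^n}^\alpha\Big)^{1/\alpha}\leq\sum_{y^n}\Big(\sum_{x^n}P(x^n,y^n)^\alpha\Big)^{1/\alpha}.
\label{eq:moment}
\end{align}
For $\alpha>1$ we take $f(t)=-t^{1/\alpha}$, which gives the reverse of~\eqref{eq:moment}. In both cases~\eqref{eq:main} follows from~\eqref{eq:Ha}.

\emph{Error probability.} We use the quadratically weighted measurement and an estimate of Tyson~\cite{Tyson}, whose proof we recall. Abbreviate $x^n$ to $x$, and let $\Sigma=\sum_xT_x^2$ and $M_x=\Sigma^{-1/2}T_x^2\Sigma^{-1/2}$. The $M_x$ are positive semidefinite and sum to a projection, so they can be completed to a measurement. By the Cauchy--Schwarz inequality,
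\begin{align*}
\Tr\Sigma^{1/2}&=\sum_x\Tr\big[T_x^{1/2}\cdot T_x\Sigma^{-1/2}T_x^{1/2}\big]\\
&\leq\Big(\sum_x\Tr T_x\Big)^{1/2}\Big(\sum_x\Tr[T_xM_x]\Big)^{1/2}\\
&\leq\big(1-P_e(W)\big)^{1/2}.
\end{align*}
On the other hand, the reverse of~\eqref{eq:moment} at $\alpha=2$ gives
\begin{align*}
\Tr\Sigma^{1/2}\geq\sum_{y^n}\max_{x^n}P(x^n,y^n)=1-P_e(\hW).
\end{align*}
Together these prove~\eqref{eq:mainPe}.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We use two facts about a BMS channel $V$ with Bhattacharyya parameter $Z$, both from~\cite[Theorem~1 and Proposition~2]{HKMU}.
\begin{itemize}
\item[(i)] For a uniform word of a linear code, the conditional entropy and the optimal block error probability on $V$ are at most their values on the BEC with erasure probability $Z$.
\item[(ii)] For a fair bit $X$ sent $n$ times through $V$, we have $H(X|Y^n)^{1/n}\to Z$.
\end{itemize}

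In~\eqref{eq:spec} choose $|b_j\rangle=J|a_j\rangle$ and $s_j=r_j$. Then $c_{ij}=c_{ji}$, so $\hW(j,i|1)=\hW(i,j|0)$. Thus $\hW$ is a BMS channel, and by~\eqref{eq:ZQ} its Bhattacharyya parameter is $Q$. Theorem~\ref{thm:main} and (i) now give~\eqref{eq:lina} and the bound on $P_e(W)$.

Lemma~\ref{lem:dual} in the Appendix provides a symmetric cq channel $W^\perp$ whose parameter $Q$ equals $\eta$. It also shows that the left-hand side of~\eqref{eq:linb} is the conditional entropy of a uniform word of $C^\perp$ sent through $W^\perp$. Let $S$ contain each coordinate independently with probability $\eta$. By~\eqref{eq:lina} for $W^\perp$, that entropy is at most the expected dimension of the subcode of $C^\perp$ supported on $S$. This dimension is $|S|-\dim(C|_S)$, where $C|_S$ is the projection of $C$ to $S$. Its mean is $n\eta-\Ibec{\eta}(X^n;Y^n)$, which proves~\eqref{eq:linb}.

For optimality, send a fair bit $X$ through $W$ a total of $n$ times. Theorem~\ref{thm:comb} below, whose proof does not use the present theorem, together with (ii) gives
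\begin{align}
\lim_{n\to\infty}H(X|B^n)^{1/n}=Q.
\label{eq:rep}
\end{align}
With erasure probability $\epsilon$ the conditional entropy is $\epsilon^n$. So long repetition codes violate~\eqref{eq:lina} when $Q$ is replaced by $\epsilon<Q$. Similarly, let $C$ be the single parity-check code and replace $\eta$ by $\epsilon<\eta$. The right-hand side of~\eqref{eq:linb} becomes $\epsilon^n$. Since $C^\perp$ is the repetition code,~\eqref{eq:rep} for $W^\perp$ shows that the $n$th root of the left-hand side tends to $\eta$.
\end{proof}

\section{Information Combining}

Let a bit $X\sim P_X$ be sent $n$ times through $W$, which need not be symmetric. Hirche and Reeb~\cite{HR} bounded the combination of quantum observations in terms of their individual entropies. The next theorem instead reduces the problem to a classical one, with a loss that does not grow with $n$.

\begin{theorem}
\label{thm:comb}
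Let $W$ be a finite-dimensional binary-input cq channel, and let $X$ be a bit with any distribution. Let $B^n$ and $Y^n$ be the outputs when $X$ is sent $n$ times through $W$ and through $\hW$. Then
\begin{align}
\frac{\log e}{2}\,H(X|Y^n)\leq H(X|B^n)\leq H(X|Y^n).
\label{eq:comb}
\end{align}
Neither constant can be improved.
\end{theorem}

\begin{proof}
The upper bound is a case of Theorem~\ref{thm:main}. Applying~\eqref{eq:NS} to the pair $(\rho_0^{\otimes n},\rho_1^{\otimes n})$, with product eigenbases, gives $n$ uses of $\hW$. So it suffices to prove the lower bound for $n=1$.

For positive semidefinite $A,A'$, let
\begin{align*}
\mathcal{E}(A,A')=\Tr A-\Tr(A-A')_+ .
\end{align*}
This function is symmetric in its arguments and homogeneous of degree one. We use Frenkel's formula~\cite{Frenkel}, in the parametrization of~\cite{HT}. It states that for positive semidefinite $A,M$, with the support of $A$ inside that of $M$,
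\begin{align*}
&\Tr A(\ln A-\ln M)=\Tr(A-M)\\
&\quad+\int_1^\infty\Big(\frac{\Tr(A-\gamma M)_+}{\gamma}+\frac{\Tr(M-\gamma A)_+}{\gamma^2}\Big)d\gamma .
\end{align*}
Take $A=T_1$ and $M=T_0+T_1$, and put $\gamma=1+u$. The first term of the integrand vanishes, and we get
\begin{align*}
\Tr T_1(\ln M-\ln T_1)=\int_0^\infty\frac{\mathcal{E}(T_0,uT_1)}{(1+u)^2}\,du .
\end{align*}
Exchanging $T_0$ and $T_1$ and substituting $u\mapsto1/u$ gives the same integral with an extra factor $1/u$. Adding the two,
\begin{align}
H(X|B)\ln2=\int_0^\infty\frac{\mathcal{E}(T_0,uT_1)}{u(1+u)}\,du .
\label{eq:Hint}
\end{align}

We bound the integrand by the argument of~\cite{NS}. Let $p_i=P_X(0)r_i$ and $q_j=P_X(1)s_j$. Let $\Pi$ be the projection onto the support of $(T_0-uT_1)_+$. Then
\begin{align*}
\mathcal{E}(T_0,uT_1)&=\Tr[T_0(I-\Pi)]+u\Tr[T_1\Pi]\\
&=\sum_{i,j}\big(p_i|\langle a_i|I-\Pi|b_j\rangle|^2+uq_j|\langle a_i|\Pi|b_j\rangle|^2\big)\\
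&\geq\sum_{i,j:\,p_iq_j>0}c_{ij}\,\frac{up_iq_j}{p_i+uq_j}.
\end{align*}
The last step uses $p|z|^2+q|z'|^2\geq\frac{pq}{p+q}|z+z'|^2$. Write $G(p,q)=\phi(p+q)-\phi(p)-\phi(q)$, which vanishes when $pq=0$. Substituting in~\eqref{eq:Hint} and applying Lemma~\ref{lem:scalar} in the Appendix,
\begin{align*}
H(X|B)\ln2&\geq\sum_{i,j:\,p_iq_j>0}c_{ij}\int_0^\infty\frac{p_iq_j\,du}{(1+u)(p_i+uq_j)}\\
&\geq\frac12\sum_{i,j}c_{ij}G(p_i,q_j)=\frac12H(X|Y).
\end{align*}
This is the lower bound in~\eqref{eq:comb}.

Commuting states give equality in the upper bound. For a fair bit and pure states with squared overlap $c$, we have $H(X|Y)=c$ and $H(X|B)=1-h\big(\frac{1-\sqrt c}{2}\big)$. The ratio $H(X|B)/H(X|Y)$ tends to $\frac{\log e}{2}$ as $c\to0$.
\end{proof}

\begin{remark}
The ratio in the last example is the factor $t/\eta$ of~\eqref{eq:EOS} at $\eta=c$. This is why the same constant appears in~\cite[Corollary~2]{EOS}.
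\end{remark}

Theorem~\ref{thm:comb} shows that $\hW$ is maximal among the classical channels that $W$ dominates.

\begin{corollary}
Let $W$ be as in Theorem~\ref{thm:comb}, and let $V$ be a binary-input classical channel with finitely many outputs. Suppose that $I_{\hW}\leq I_V\leq I_W$ for every input distribution at every block length. Then $V$ and $\hW$ coincide once outputs with equal likelihood ratio are merged.
\end{corollary}

\begin{proof}
Fix $0<s<1$, and let $Z_s(V)=\sum_yV(y|0)^{1-s}V(y|1)^s$. Let $g_V(\gamma)$ be $1+\gamma$ times the conditional entropy of a bit with prior $(1,\gamma)/(1+\gamma)$, sent $n$ times through $V$. Then
\begin{align*}
g_V(\gamma)=\sum_{y^n}G\Big(\prod_kV(y_k|0),\,\gamma\prod_kV(y_k|1)\Big).
\end{align*}
By homogeneity, $\int_0^\infty G(p,\gamma q)\gamma^{-1-s}d\gamma=\kappa_sp^{1-s}q^s$, where $\kappa_s=\int_0^\infty G(1,\gamma)\gamma^{-1-s}d\gamma$ is positive and finite. Hence $\int_0^\infty g_V(\gamma)\gamma^{-1-s}d\gamma=\kappa_sZ_s(V)^n$.

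The hypothesis and Theorem~\ref{thm:comb} give $\frac{\log e}{2}g_{\hW}\leq g_V\leq g_{\hW}$. Integrating and letting $n\to\infty$ shows that $Z_s(V)=Z_s(\hW)$ for all $s\in(0,1)$. These finite sums of exponentials in $s$ determine the mass of each likelihood ratio in $(0,\infty)$. Normalization determines the masses at $0$ and $\infty$.
\end{proof}

\section{Applications}

\begin{definition}
A sequence of linear codes, of growing length and with rates tending to $R$, \emph{achieves capacity on the BEC} if its block error probability tends to zero on every BEC of capacity $t>R$.
\end{definition}

We determine the threshold up to which this property alone guarantees reliable decoding from quantum outputs. For classical outputs this was done in~\cite[Theorem~2]{HKMU}, and our converse adapts the construction given there.

\begin{theorem}
\label{thm:threshold}
Let $W$ be a finite-dimensional symmetric cq channel, and let $0<R<1$. Consider sequences of linear codes of limiting rate $R$ that achieve capacity on the BEC. If $R<1-Q$, then every such sequence has $P_e(W)\to0$. If $R>1-Q$, then some such sequence has $P_e(W)\to1$.
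\end{theorem}

\begin{proof}
The first claim follows from the error bound in Theorem~\ref{thm:linear}. For the second, let $X$ be a fair bit. Since $1-R<Q$, by~\eqref{eq:rep} we can choose an integer $m>1/R$ and a number $\beta$ with
\begin{align*}
(1-R)^m<\beta<H(X|B^m).
\end{align*}
Take linear codes of length $N\to\infty$ and limiting rate $1-\beta$ whose block error vanishes at erasure probability $(1-R)^m$. Repeating each bit $m$ times gives codes $C_0$ of length $n=mN$, whose block error vanishes on the BEC of capacity $R$. The cq channel $(\rho_0^{\otimes m},\rho_1^{\otimes m})$ has capacity $1-H(X|B^m)<1-\beta$. By the strong converse for cq channels~\cite{ON,Winter}, the block error of $C_0$ on $W$ tends to one.

It remains to raise the rate. Let $k=\lfloor Rn-2n^{2/3}\rfloor$, which exceeds $\dim C_0$ for large $n$. Extend a basis of $C_0$ to a list of $k$ vectors by adding independent uniform ones. Let $S$ be the set of unerased positions on the BEC of capacity $R$. With probability $1-o(1)$, we have $|S|\geq Rn-n^{2/3}$ and no nonzero word of $C_0$ vanishes on $S$. There are at most $2^k$ linear combinations that involve a new vector. Given $S$, each of them vanishes on $S$ with probability $2^{-|S|}$.

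So for some choice of the new vectors, the $k$ vectors are linearly independent on $S$ with probability $1-o(1)$. Their span $C$ has limiting rate $R$ and achieves capacity on the BEC. On $W$, revealing the coset of $C_0$ that contains the codeword can only help the decoder. Each coset is carried to $C_0$ by applying $J$ to some of the outputs. Hence the block error of $C$ is at least that of $C_0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:threshold} applies to extended primitive narrow-sense BCH codes, which achieve capacity on the BEC~\cite{KKMPSU}. For the channel of Remark~\ref{rem:qubit} with $p=0.01$ and $c=0.3$, it guarantees all rates below $1-Q\approx0.56$. The two methods described in the Introduction stop at $1-F\approx0.43$ and $1-\log(1+Q)\approx0.47$.

When more is known about a code, Theorem~\ref{thm:main} gives more. Reed--Muller codes have vanishing block error below the capacity of any BMS channel~\cite{AS}. They therefore have vanishing block error on a symmetric $W$ below the capacity of $\hW$, which is about $0.64$ in this example. The argument does not reach $\chi\approx0.70$; for bit error at rates up to $\chi$, see~\cite{MP}.
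\end{remark}

Inequality~\eqref{eq:linb} transfers secrecy guarantees in the same way.

\begin{corollary}
Let $X^n$ be uniform on $\{0,1\}^n$, and let $K$ be an $\mathbb{F}_2$-linear function of $X^n$. Suppose an eavesdropper observes $X^n$ through a finite-dimensional symmetric cq channel. Then $I(K;B^n)$ is at most the information about $K$ obtained by seeing each bit of $X^n$ independently with probability $\eta$. No smaller probability works for all $n$ and all linear functions.
\end{corollary}

\begin{proof}
Let $C$ be the kernel of the linear function. Given $K$, the input is uniform on a coset of $C$, and by symmetry all cosets have the same Holevo information. So $I(K;B^n)=n\chi-I_W(X^n;B^n|K)$ is the left-hand side of~\eqref{eq:linb} for $C$. The same computation on the BEC gives the right-hand side. Both claims now follow from Theorem~\ref{thm:linear}.
\end{proof}

\appendix

The first lemma is a form of the duality of channels and codes due to Renes~\cite{Renes}. We include a direct proof.

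\begin{lemma}
\label{lem:dual}
For every symmetric cq channel $W$ there is a symmetric cq channel $W^\perp=(\sigma_0,\sigma_1)$ with $\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}=\eta$ and the following property. If $X^n$ is uniform on a linear code $C$, then $n\chi-I_W(X^n;B^n)$ equals the conditional entropy of a uniform word of $C^\perp$ sent through $W^\perp$.
\end{lemma}

\begin{proof}
For $z\in\{0,1\}$, let $\Pi_z=(I+(-1)^zJ)/2$ and $\tau_z=\sqrt{\rho_0}\,\Pi_z\sqrt{\rho_0}$. Define
\begin{align*}
\sigma_x=\sum_{z\in\{0,1\}}\proj{z}\otimes\tau_{x\oplus z}.
\end{align*}
These are states because $\tau_0+\tau_1=\rho_0$. They are exchanged by flipping $z$, so $W^\perp$ is symmetric.

We have $\bar\rho=\Pi_0\rho_0\Pi_0+\Pi_1\rho_0\Pi_1$, which commutes with each $\Pi_z$, and $\Delta=\Pi_0\rho_0\Pi_1+\Pi_1\rho_0\Pi_0$. The identity $(A^*A)^{1/2}=A^*(AA^*)^{-1/2}A$ with $A=\Pi_z\sqrt{\rho_0}$ gives $\sqrt{\tau_z}=\sqrt{\rho_0}\,\Pi_z\bar\rho^{-1/2}\sqrt{\rho_0}$. Therefore
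\begin{align*}
\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}&=2\Tr\sqrt{\tau_0}\sqrt{\tau_1}\\
&=2\Tr\big[\bar\rho^{-1/2}\Pi_0\rho_0\Pi_1\bar\rho^{-1/2}\Pi_1\rho_0\Pi_0\big]=\eta .
\end{align*}

Extend $\Pi_z$ and $\tau_z$ to $z\in\{0,1\}^n$ by tensor products, and let $\omega=\rho_0^{\otimes n}$. For a coset $D$ of $C^\perp$, put $\Pi_D=\sum_{z\in D}\Pi_z$. For $x\in\{0,1\}^n$ we have
\begin{align*}
\rho_x=\sum_{z,z'}(-1)^{x\cdot(z\oplus z')}\,\Pi_z\,\omega\,\Pi_{z'} .
\end{align*}
So the average output state of $C$ is the block diagonal matrix $\sum_D\Pi_D\omega\Pi_D$. The block $\Pi_D\omega\Pi_D$ has the same nonzero eigenvalues as $\sqrt\omega\,\Pi_D\sqrt\omega=\sum_{z\in D}\tau_z$. Every $\rho_x$ has the spectrum of $\omega$, and thus
\begin{align*}
I_W(X^n;B^n)=\Tr\phi(\omega)-\sum_D\Tr\phi\Big(\sum_{z\in D}\tau_z\Big).
\end{align*}
For the full space this reads $n\chi=\Tr\phi(\omega)-\sum_z\Tr\phi(\tau_z)$. Subtracting,
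\begin{align}
&n\chi-I_W(X^n;B^n)\nonumber\\
&\qquad=\sum_D\Big[\Tr\phi\Big(\sum_{z\in D}\tau_z\Big)-\sum_{z\in D}\Tr\phi(\tau_z)\Big].
\label{eq:dualsum}
\end{align}
Now evaluate~\eqref{eq:H} for $C^\perp$ on $W^\perp$. It splits into one term for each value $z$ of the classical register. By homogeneity, that term is $1/|C^\perp|$ times the bracket in~\eqref{eq:dualsum} for $D=z\oplus C^\perp$. Each coset arises from $|C^\perp|$ values of $z$, so the total equals~\eqref{eq:dualsum}.
\end{proof}

\begin{lemma}
\label{lem:scalar}
For all $p,q>0$,
\begin{align*}
\int_0^\infty\frac{pq\,du}{(1+u)(p+uq)}\geq\frac12G(p,q).
\end{align*}
\end{lemma}

\begin{proof}
By homogeneity and continuity we may take $p=\frac{1+v}2$ and $q=\frac{1-v}2$ with $0<|v|<1$. The integral equals $pq\ln(p/q)/(p-q)$. Expanding in powers of $v$,
\begin{align*}
\frac{2pq\ln(p/q)}{p-q}&=1-\sum_{k\geq1}\mu_kv^{2k},&\mu_k&=\frac{2}{4k^2-1},\\
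G(p,q)&=1-\sum_{k\geq1}\nu_kv^{2k},&\nu_k&=\frac{\log e}{2k(2k-1)}.
\end{align*}
Both sequences sum to one. Also $\mu_k/\nu_k=4k\ln2/(2k+1)>1$ for all $k\geq2$. Hence
\begin{align*}
\sum_{k\geq1}(\nu_k-\mu_k)v^{2k}\geq v^2\sum_{k\geq1}(\nu_k-\mu_k)=0,
\end{align*}
which is the claim.
\end{proof}

\end{document}
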